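\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ob}{{\overline\Omega}}
\newcommand{\Mc}{M_{\mathrm c}}
\newcommand{\My}{M_{\mathrm y}}
\newcommand{\Mo}{M_{\mathrm o}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}

\title{The sub-Riemannian systems for which no state constraint\\ creates a relaxation gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the analytic, driftless, bracket-generating control systems whose Young measure and occupation measure relaxations are exact on every domain of a given regularity, for all continuous costs, interior initial points and open targets. On Lipschitz domains, the distribution must have codimension at most one. On $C^1$ domains, it must have codimension at most one or have no Goh curves. On $C^\infty$ domains, no nonconstant horizontal curve may have two independent Goh lifts. These conditions remain sufficient for smooth systems. In particular, a generic system has no gap on any smooth domain.
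\end{abstract}

\section{Introduction}

The moment hierarchies of \cite{LHPT} compute the value of a convex relaxation of an optimal control problem. Under a closed state constraint $\Ob$, this value can be smaller than the classical one. Augier, Korda and Rios-Zertuche \cite{AKR} exclude such a gap, without any convexity, under either of two hypotheses. The first is that the relaxed infima over $\Omega$ and over $\Ob$ agree. The second is an inward pointing condition, which for a sub-Riemannian system means that $\partial\Omega$ has no characteristic points.

Neither hypothesis is easy to use for such systems. The first compares two unknown values. The second often fails for topological reasons: for a contact structure on $\R^3$, every embedded sphere has a characteristic point. We therefore ask:
\begin{quote}
\emph{For which systems does the first hypothesis hold automatically, whatever the domain and the cost?}
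\end{quote}
We answer this for Lipschitz, $C^1$ and $C^\infty$ domains. The three answers are different, and in each case they also describe exactly the systems that never have a gap. The deciding invariant counts the abnormal lifts of a curve of the \emph{unconstrained} system that satisfy the Goh condition.

\section{Problem statement}

Let $f_1,\dots,f_m$ be smooth vector fields on $\R^n$. We assume that at every point they are linearly independent and, together with their iterated brackets, span $\R^n$. Put $f(x,u)=\sum_iu_if_i(x)$. Fix a compact set $U\subset\R^m$ whose convex hull contains the closed ball of radius $r_0>0$ about the origin.

A \emph{domain} of class Lipschitz, $C^1$ or $C^\infty$ is a bounded open set $\Omega$ that is, near each boundary point and in suitable linear coordinates, the strict epigraph of a function of that class. A \emph{problem on $\Omega$} consists of a point $\mathbf x_0\in\Omega$, an open target $X\subseteq\R^n$, a horizon $T>0$, and continuous costs $L(t,x,u)$ and $g(x)$. The choice $X=\R^n$ leaves the endpoint free. For $A=\Omega$ or $A=\Ob$, let
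\[
\My(A)=\inf\ \int_0^T\!\!\int_UL(t,\gamma(t),u)\,d\nu_t(u)\,dt+g(\gamma(T)),
\]
where $(\nu_t)$ runs over the measurable families of probability measures on $U$ for which the solution of $\gamma'=\int_Uf(\gamma,u)\,d\nu_t$, $\gamma(0)=\mathbf x_0$, stays in $A$ and ends in $X$. The classical value $\Mc(A)$ is obtained by allowing only Dirac masses. The occupation measure value $\Mo(\Ob)$ is the infimum of $\int L\,d\mu+\int g\,d\mu_\partial$ over positive measures $\mu$ on $[0,T]\times\Ob\times U$ and probability measures $\mu_\partial$ on $X\cap\Ob$ such that
\[
\int(\partial_t\phi+\partial_x\phi\cdot f)\,d\mu=\int\phi(T,\cdot)\,d\mu_\partial-\phi(0,\mathbf x_0)\qquad\text{for all }\phi\in C^\infty(\R^{1+n}).
\]

A curve is \emph{horizontal} if it solves $\gamma'=f(\gamma,u)$ for a bounded measurable control $u$ with values in $\R^m$. Its \emph{length} is $\int|u|$. We write $d_A(x,y)$ for the infimum of the lengths of the horizontal curves in $A$ from $x$ to $y$. With $[P,Q]=DQ\,P-DP\,Q$, let $\mathcal V$ be the set of the fields $f_i$ and $[f_i,f_j]$, and put
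\[
D_x=\operatorname{span}\{f_i(x)\},\qquad D^2_x=\operatorname{span}\{V(x):V\in\mathcal V\}.
\]
Along a horizontal curve, let $\Phi$ solve $\Phi'=D_xf(\gamma,u)\Phi$, with $\Phi=I$ at the initial time. For every smooth field $W$,
\begin{equation}\label{eq:transport}
\frac{d}{dt}\,\Phi^{-1}W(\gamma)=\Phi^{-1}\sum_iu_i[f_i,W](\gamma).
\end{equation}
Set $E_t=\Phi(t)^{-1}D^2_{\gamma(t)}$. If a covector $p$ annihilates every $E_t$, then $p\,\Phi(t)^{-1}$ is called a \emph{Goh lift} of $\gamma$. The nonzero ones are the abnormal lifts that satisfy the Goh condition \cite{ABB}. The \emph{Goh corank} of $\gamma$ is the dimension of its space of Goh lifts, that is, the codimension of $\sum_tE_t$. Finally,
\[
\kappa=\text{the largest Goh corank of a nonconstant horizontal curve}.
\]
Note that $\kappa\le\max_x\operatorname{codim}D^2_x\le n-m$.

\subsection{Previously known results}

\begin{lemma}[{\cite[Lem.~1 and Th.~4]{AKR}}]\label{lem:known}
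For every problem,
\[
\Mo(\Ob)=\My(\Ob)\le\Mc(\Ob)\le\Mc(\Omega)=\My(\Omega).
\]
\end{lemma}
The last equality is stated in \cite{AKR} for $L$ Lipschitz in $x$. It extends to continuous $L$ by uniform approximation on $[0,T]\times\Ob\times U$.

The gap $\Mc(\Ob)-\Mo(\Ob)$ vanishes under convexity assumptions \cite{V} and under the inward pointing condition \cite{So,FR,AKR}. Motta \cite{M} replaced the latter by transversality of $[f_1,f_2]$ to the boundary at characteristic points, and obtained continuity of the value function in the interior. Colombo, Khalil and Rampazzo \cite{CKR} extended this to the boundary under additional curvature and nondegeneracy assumptions. Related metric properties of domains in Carnot groups of steps two and three are proved in \cite{BM,MM}. In the other direction, a gap forces an abnormal multiplier in the maximum principle of the constrained problem \cite{PV,FM}. This condition depends on the constraint and is only necessary. Sub-Riemannian examples on helical tubes are proposed in \cite{AKR2}; see Remark~\ref{rmk:conflict}.

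\subsection{Contributions and outline}

\begin{theorem}\label{thm:main}
Fix one of the three classes of domains, and consider the following statements.
\begin{enumerate}[label=\textup{(\Alph*)}]
\item $\My(\Omega)=\My(\Ob)$ for every problem on every domain of the class.
\item $\Mc(\Ob)=\My(\Ob)=\Mo(\Ob)$ for every problem on every domain of the class.
\item $d_\Omega=d_\Ob$ on $\Omega\times\Omega$ for every domain of the class.
\item The system satisfies the condition that corresponds to the class:
\[
\begin{array}{l|l}
\text{Lipschitz}& n-m\le1\\
C^1& n-m\le1\ \text{ or }\ \kappa=0\\
C^\infty&\kappa\le1
\end{array}
\]
\end{enumerate}
Then \textup{(D)} implies \textup{(A)}, \textup{(B)} and \textup{(C)}. If the fields $f_i$ are real analytic, or if the class is Lipschitz, the four statements are equivalent.
\end{theorem}

The theorem assumes nothing about the characteristic set of $\partial\Omega$, which may contain arcs along which all of $D^2$ is tangent to the boundary.

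\begin{example}\label{ex}
\begin{enumerate}[label=(\alph*)]
\item If $n\le3$, then $n-m\le1$, so no Lipschitz domain has a gap. In $\R^4$, the $x_1$-axis has Goh corank two for $f_1=\partial_1+x_2^2\partial_3+x_2^3\partial_4$, $f_2=\partial_2$. Thus four is the least dimension in which a gap occurs, in each of the three classes.
\item A system of step two has $\kappa=0$. If $n-m\ge2$, it has a gap on some Lipschitz domain and on no $C^1$ domain.
\item For the Goursat system $f_1=\partial_1+x_2\partial_3+\dots+x_{n-1}\partial_n$, $f_2=\partial_2$, the space $D^2$ has dimension three and the $x_2$-axis has Goh corank $n-3$. So $\kappa=n-3$. For $n=4$ there is a gap on some $C^1$ domain and on no smooth domain. For $n\ge5$ there is a gap on a smooth domain.
\end{enumerate}
\end{example}

Chitour, Jean and Tr\'elat \cite{CJT} found, for each $m\ge2$, an open dense set of rank $m$ distributions, in the Whitney $C^\infty$ topology, for which no nonconstant curve has two independent abnormal lifts. Such distributions have $\kappa\le1$. For our class of systems, this answers the genericity question in \cite[Sec.~6]{AKR}, uniformly in the remaining data.

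\begin{corollary}
If $D$ belongs to this open dense set, then no problem on any smooth domain has a gap.
\end{corollary}

\begin{remark}\label{rmk:conflict}
Example~\ref{ex}(c) contradicts the case $n=4$ of \cite[Th.~1]{AKR2}, which asserts a gap on a smooth domain for the Goursat system in every dimension $n\ge4$. That domain winds around an integral curve of $f_1$. This curve has no abnormal subarc, so Theorem~\ref{thm:push}(ii) below approximates it from the interior in every dimension, contrary to \cite[Rem.~10]{AKR2}. For $n=4$ there is also a simpler reason: along the helical part, $[f_1,f_2]$ is transversal to the boundary except at isolated points, and wherever it is transversal, Lemmas~\ref{lem:access} and~\ref{lem:jumps}(b) allow corrections of arbitrarily small length. For $n\ge5$ we do obtain a gap, by winding the tube around an integral curve of $f_2$.
\end{remark}

Sections~\ref{sec:push} and~\ref{sec:brackets} prove that (D) is sufficient, and Section~\ref{sec:gaps} that it is necessary.

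\section{From the boundary to the interior of the domain}\label{sec:push}

In this section and the next, $\gamma\colon[0,\ell]\to\Ob$ is a horizontal curve with $|u|=1$ almost everywhere and $\gamma(0)\in\Omega$. We say that $\gamma$ \emph{can be pushed inside} if, for every $\delta>0$, one can insert into its control finitely many pieces of total length less than $\delta$ so that the resulting curve from $\gamma(0)$ stays in $\Omega$. A \emph{boundary arc} is a restriction of $\gamma$ to a nondegenerate interval with image in $\partial\Omega$.

\begin{theorem}\label{thm:push}
The curve $\gamma$ can be pushed inside in each of these cases:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Omega$ is Lipschitz and $n-m\le1$;
\item $\Omega$ is $C^1$ and every boundary arc has Goh corank zero;
\item $\Omega$ is $C^\infty$ and every boundary arc has Goh corank at most one.
\end{enumerate}
\end{theorem}

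\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}]
Assume (D), and let $(\nu_t)$ be admissible for $\My(\Ob)$. If its trajectory is constant, it already lies in $\Omega$. Otherwise, apply Theorem~\ref{thm:push} to its arclength reparametrization. Run the inserted pieces at speed $r_0$, so that their controls are barycenters of probability measures on $U$. Insert these measures into $(\nu_t)$ at the corresponding times, and truncate at time $T$.

The new trajectory lies in $\Omega$. Outside a set of times of measure at most $\delta/r_0$, the new Young measure is the old one with a delay of at most $\delta/r_0$. By Gronwall's inequality, the two trajectories are uniformly $O(\delta)$ apart. So the new one ends in $X$ for small $\delta$, and the costs converge by uniform continuity. This proves (A), and (B) follows from Lemma~\ref{lem:known}.

For (C), push inside a curve that joins $x,y\in\Omega$ in $\Ob$. The new endpoint tends to $y$ as $\delta\to0$. By the Chow--Rashevskii theorem \cite{ABB}, it can be joined to $y$ in $\Omega$ by a curve whose length tends to zero.
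\end{proof}

As in Soner's construction \cite{So}, we shall follow $\gamma$ at a small inward displacement and correct the displacement finitely many times. Since there need not be an inward velocity, the work lies in finding the corrections.

\subsection{Inward displacements}

For $x\in\Ob$, let $C(x)$ be the cone of hypertangent vectors. These are the $v$ for which there is $r>0$ such that
\[
y+sw\in\Omega\quad\text{whenever}\quad y\in\Ob,\ |y-x|<r,\ |w-v|<r,\ 0<s<r .
\]
This is an open convex cone, and $\mathcal C=\{(x,v):v\in C(x)\}$ is open in $\Ob\times\R^n$. The cone is $\R^n$ at interior points, is nonempty if $\Omega$ is Lipschitz, and is the open inward half-space at a boundary point of a $C^1$ domain. A finite covering shows that, for each compact $Q\subset\mathcal C$, there is $r>0$ with
\begin{equation}\label{eq:compact}
x+\eps w\in\Omega\quad\text{whenever}\quad (x,v)\in Q,\ |w-v|<r,\ 0<\eps<r .
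\end{equation}
Together with differentiability of the flow, this gives the following.

\begin{lemma}\label{lem:follow}
Let $\sigma\colon[0,b]\to\Ob$ be horizontal, and let $v(t)$ solve the linearized equation along $\sigma$, with $v(t)\in C(\sigma(t))$ for all $t$. The curve with the same control that starts at $\sigma(0)+\eps v(0)+o(\eps)$ equals $\sigma(t)+\eps v(t)+o(\eps)$ uniformly in $t$, and lies in $\Omega$ for small $\eps>0$.
\end{lemma}

Call $x\in\Ob$ \emph{accessible} if it can be joined to points of $\Omega$ by arbitrarily short horizontal curves in $\Ob$. This is the case if $D_x\cap C(x)\ne\emptyset$, as a constant control shows.

For $v,w\in C(x)$, write $v\leadsto w$ if the following holds. For every $\delta>0$ and every family $x_\eps=x+\eps v+o(\eps)$, there are, for small $\eps$, horizontal curves in $\Omega$ of length at most $\delta$ from $x_\eps$ to points $x+\eps w+o(\eps)$. This relation is transitive.

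\begin{lemma}\label{lem:jumps}
Let $v,w\in C(x)$. Then $v\leadsto w$ in each of these cases:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $w-v\in D_x$;
\item $x$ is accessible;
\item $\Omega$ is $C^1$ and $w-v\in D^2_x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $w-v=f(x,u_0)$ and apply the constant control $u_0$ for time $\eps$. The curve stays in $\Omega$ by \eqref{eq:compact} with $Q=\{x\}\times[v,w]$.

(b) Take a horizontal curve $\sigma$ in $\Ob$ from $x$ to some $y\in\Omega$, of length less than $\delta/3$. Since $\mathcal C$ is open, we can take it so short that Lemma~\ref{lem:follow} applies with both initial vectors $v$ and $w$. Apply its control from $x_\eps$ and from $x+\eps w$. Both curves lie in $\Omega$ and their endpoints tend to $y$. For small $\eps$, the Chow--Rashevskii theorem joins these endpoints in $\Omega$ with length less than $\delta/3$. Follow the first curve, then this connection, then the second curve backwards.

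(c) By (b), we may assume that $x\in\partial\Omega$ and that $D_x$ is tangent to $\partial\Omega$. Then $C(x)+D_x=C(x)$. We can join $v$ to $w$ by a polygonal line close to $[v,w]$, and hence in $C(x)$, each of whose edges is in $D_x$ or is a positive multiple of some $[f_i,f_j](x)$. So it suffices to treat $w-v=\lambda[f_i,f_j](x)$ with $\lambda>0$.

Let $N=\lfloor\delta^2/(16\lambda\eps)\rfloor$ and $r=(\lambda\eps/N)^{1/2}$, so that $r=O(\eps)$. Perform $N$ times the loop that follows $f_i,f_j,-f_i,-f_j$ for time $r$ each. The total length is $4Nr\le\delta$. One loop sends $y$ to $y+r^2[f_i,f_j](y)+O(r^3)$, so after $k\le N$ loops the position is
\[
x_\eps+\eps\tfrac kN(w-v)+O(\eps^2).
\]
During a loop, the position deviates from this by a vector of $D_x$ of norm $O(\eps)$, plus $O(\eps^2)$. Now apply \eqref{eq:compact} to $\{x\}\times([v,w]+B)$, where $B$ is a large closed ball in $D_x$.
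\end{proof}

\subsection{Staircases}

Put $K_t=\Phi(t)^{-1}C(\gamma(t))$. The set $S=\{(t,v):v\in K_t\}$ is open in $[0,\ell]\times\R^n$ and contains $(0,0)$. A \emph{staircase} is a path in $S$ made of finitely many segments of two kinds:
\begin{itemize}
\item \emph{moves}, in which $v$ is constant and $t$ increases or decreases;
\item \emph{jumps} from $(t,v)$ to $(t,w)$, where $\gamma(t)$, $\Phi(t)v$ and $\Phi(t)w$ fall under one of the cases of Lemma~\ref{lem:jumps}.
\end{itemize}
Its \emph{cost} is the total length of the moves in which $t$ decreases. A sufficiently small translate of a staircase in the variable $v$ is again a staircase.

For points of $S$, write $(t,v)\to(s,w)$ if, for every $\delta>0$, some staircase of cost less than $\delta$ leads from $(t,v)$ to a point $(s,w')$ with $|w'-w|<\delta$. This relation is transitive. To see this, choose the second staircase first, then choose the first one accurately enough that a translate of the second can be attached to it. We concatenate approximate steps in this way without further comment.

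\begin{lemma}\label{lem:realize}
If $(0,0)\to(\ell,w)$ for some $w$, then $\gamma$ can be pushed inside.
\end{lemma}

\begin{proof}
Take a staircase of cost $c<\delta/3$ from $(0,0)$ to time $\ell$. Starting at $\gamma(0)$, realize its moves by Lemma~\ref{lem:follow}, applied to pieces of $\gamma$ or their reversals. Realize its jumps by Lemma~\ref{lem:jumps}, with total length less than $\delta/3$. At each vertex $(t,v)$ the position is $\gamma(t)+\eps\Phi(t)v+o(\eps)$, and for small $\eps$ the whole curve lies in $\Omega$. The parts of the moves on which $t$ exceeds all its earlier values reproduce the control of $\gamma$, in order. The other parts have total length $2c$.
\end{proof}

Since $S$ is open and each $K_t$ is nonempty, there are $0=t_0<\dots<t_N=\ell$ and vectors $w_j$ with
\begin{equation}\label{eq:partition}
w_j\in K_t\qquad\text{for all }t\in[t_j,t_{j+1}].
\end{equation}

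\begin{proof}[Proof of Theorem~\ref{thm:push}\textup{(i)}]
Let $v,w\in C(x)$. If $x$ is not accessible, then $D_x$ misses $C(x)$. So $D_x$ is a hyperplane with $C(x)$ strictly on one side, and $\lambda w-v\in D_x$ for some $\lambda>0$. Hence, whether or not $\gamma(t_j)$ is accessible, one can jump from any vector of $K_{t_j}$ to a positive multiple of $w_j$, and then move to $t_{j+1}$. This gives a staircase of cost zero, and Lemma~\ref{lem:realize} applies.
\end{proof}

From now on $\Omega$ is at least $C^1$. When $\gamma(t)\in\partial\Omega$, the cone $K_t$ is an open half-space. It depends continuously on such $t$, and we call its boundary $H_t$. Define
\[
G_t=\{q\in\R^n:\ (t,v)\to(t,v+\lambda q)\text{ whenever }\lambda\in\R\text{ and }v,\,v+\lambda q\in K_t\}.
\]
This set collects the corrections available at negligible cost, in the spirit of the Lie saturate \cite{J}.

\begin{lemma}\label{lem:G}
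Each $G_t$ is a linear subspace that contains $E_t$, and $G_t=\R^n$ if $\gamma(t)$ is accessible. The set $\{(t,q):q\in G_t\}$ is closed.
\end{lemma}

\begin{proof}
Let $q,q'\in G_t$. The endpoints of a segment of $K_t$ parallel to $q+q'$ can be joined in $K_t$ by a polygonal line with edges parallel to $q$ or $q'$. So $G_t$ is a subspace. The next two claims follow from the definition of a jump. Finally, let $q_k\in G_{s_k}$ with $(s_k,q_k)$ converging to $(t,q)$, and let $v,v+\lambda q\in K_t$. For large $k$ we can move from $(t,v)$ to time $s_k$, add $\lambda q_k$ there up to an arbitrarily small error and cost, and move back. The two moves cost $|s_k-t|$. Hence $q\in G_t$.
\end{proof}

In particular, $\dim G_t$ is upper semicontinuous and $F=\{t:G_t=\R^n\}$ is closed. For $t\notin F$, the point $\gamma(t)$ is an inaccessible boundary point. On an interval where $\dim G_t$ is constant, $G_t$ is continuous, because its graph is closed and the Grassmannian is compact.

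The next lemma is the key step. It says that any rotation of $G_t$ would produce a new correction.

\begin{lemma}\label{lem:constant}
Let $J$ be an open interval on which $\dim G_t$ is constant and less than $n$. Suppose that $G_t\subseteq H_t$ holds either for all $t\in J$ or for no $t\in J$. Then $G_t$ is constant on $J$.
\end{lemma}

\begin{proof}
Fix $t\in J$ and $q\in G_t$. In the second case take $q\in G_t\cap K_t$; such vectors span $G_t$. For $s$ near $t$, let $q(s)$ be the unique vector of $G_s$ with $q(s)-q\perp G_t$. It is continuous in $s$, and in both cases $q(s)\in\overline{K_s}$ for $s$ near $t$. It suffices to show that $q(s)=q$ near $t$.

Suppose not. Let $s_k$ maximize $|q(s)-q|$ on $I_k=[t-\frac1k,t+\frac1k]$, and let $\rho_k>0$ be the maximum. Along a subsequence, $(q-q(s_k))/\rho_k$ tends to a unit vector $e\perp G_t$. Take $v\in K_t$ and $0<2\lambda<\dist(v,H_t)$. For large $k$, the closed ball of radius $2\lambda$ about $v$ lies in $K_s$ for all $s\in I_k$. Therefore
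\[
v+\frac\lambda{\rho_k}q(s')=\Big(v+\lambda\frac{q(s')-q(s)}{\rho_k}\Big)+\frac\lambda{\rho_k}q(s)\in K_s\qquad\text{for all }s,s'\in I_k .
\]
Starting at $(t,v)$, we may thus add $\lambda q/\rho_k$, move to $s_k$, subtract $\lambda q(s_k)/\rho_k$, and move back. The moves cost at most $1/k$. Letting $k\to\infty$ gives $(t,v)\to(t,v+\lambda e)$. We may also move to $s_k$, add $\lambda q(s_k)/\rho_k$, move back, and subtract $\lambda q/\rho_k$. This gives $(t,v)\to(t,v-\lambda e)$. Every segment of $K_t$ parallel to $e$ can be subdivided into such steps. So $e\in G_t$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:dense}
Every open interval in $[0,\ell]\setminus F$ has an open subinterval on which $G_t$ is constant.
\end{lemma}

\begin{proof}
Pass to a subinterval on which $\dim G_t$ takes its least value. There, the set where $G_t\not\subseteq H_t$ is open. If it is nonempty, pass to an interval inside it. Then apply Lemma~\ref{lem:constant}.
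\end{proof}

\begin{lemma}\label{lem:assemble}
If $K_t$ is constant on every open interval in $[0,\ell]\setminus F$, then $\gamma$ can be pushed inside.
\end{lemma}

\begin{proof}
By continuity, $K_t$ is also constant on the closure of each such interval. Use \eqref{eq:partition}, and let $v\in K_{t_j}$. If $[t_j,t_{j+1}]$ misses $F$, move directly to $(t_{j+1},v)$. Otherwise move to the first point $s$ of $F\cap[t_j,t_{j+1}]$, use $(s,v)\to(s,w_j)$, and move to $(t_{j+1},w_j)$. Conclude by transitivity and Lemma~\ref{lem:realize}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:push}\textup{(ii)}]
If $F\ne[0,\ell]$, Lemma~\ref{lem:dense} gives a boundary arc on which all the $E_t$ lie in one proper subspace. This arc has positive Goh corank. So $F=[0,\ell]$, and Lemma~\ref{lem:assemble} applies.
\end{proof}

\section{Inward pointing brackets}\label{sec:brackets}

In this section $\Omega$ is smooth, and is given locally by $h>0$ with $h$ smooth and $dh\ne0$. We show that an inaccessible boundary arc has a subarc on which every conormal to the boundary extends to a Goh lift.

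\begin{proposition}\label{prop:arc}
Let $J$ be an open interval such that no point of $\gamma(J)$ is accessible. Then $J$ has an open subinterval $J'$ with $E_s\subseteq H_t$ for all $s,t\in J'$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:push}\textup{(iii)}]
Let $J$ be an open interval in $[0,\ell]\setminus F$. By Lemma~\ref{lem:dense} and Proposition~\ref{prop:arc}, every open subinterval of $J$ contains an open interval $J'$ such that
\[
\sum_{s\in J'}E_s\subseteq G_t\cap H_t\qquad\text{for all }t\in J'.
\]
The left side has codimension at most one, so $G_t=H_t$ on $J'$. This equality thus holds on a dense subset of $J$. By Lemma~\ref{lem:G}, $H_t\subseteq G_t$ on all of $J$, and equality follows because $G_t\neq\R^n$. By Lemma~\ref{lem:constant}, $H_t$ is constant on $J$, and by continuity so is $K_t$. Now apply Lemma~\ref{lem:assemble}.
\end{proof}

Proposition~\ref{prop:arc} rests on an inward pointing condition of arbitrary order. Given fields $Y_1,\dots,Y_r$ and a word $I=(i_1,\dots,i_l)$, possibly empty, write $Y_I=Y_{i_1}\cdots Y_{i_l}$ and $\ad_I=\ad_{Y_{i_1}}\cdots\ad_{Y_{i_l}}$. The last step of the proof enters the domain along a spiral, an idea used for transversal first brackets in \cite{BM,CKR}.

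\begin{lemma}\label{lem:access}
Let $x\in\partial\Omega$, and let $Y_1,\dots,Y_r$ be smooth sections of $D$ near $x$ such that $Y_Ih(x)=0$ for every word $I$. If $\langle dh,\ad_IV\rangle(x)\ne0$ for some word $I$ and some $V\in\mathcal V$, then $x$ is accessible.
\end{lemma}

\begin{proof}
Take $x=0$. Call a smooth function \emph{flat} if its Taylor series at the origin vanishes.

\emph{Step 1: a reference flow.} Let $b\colon\R\to\R^r$ be polynomial, and let $\phi_t$ be the flow of $\sum_jb_j(t)Y_j$. Iterating the identity $\frac d{dt}\phi_t^*V=\phi_t^*\sum_jb_j[Y_j,V]$ shows that $s\mapsto\langle dh,\phi_s^*V\rangle(0)$ has the Taylor series $\sum_l\Pi_l(s)$. This is its Chen--Fliess expansion:
\[
\Pi_l(s)=\sum_{|I|=l}c_I\int_{0<s_1<\dots<s_l<s}b_{i_1}(s_1)\cdots b_{i_l}(s_l),\qquad c_I=\langle dh,\ad_IV\rangle(0).
\]
Suppose that $c_I\ne0$ and $|I|=l$. For the step function equal to $\lambda_ke_{i_k}$ on the $k$-th of $l$ equal parts of $[0,1]$, the coefficient of $\lambda_1\cdots\lambda_l$ in $\Pi_l(1)$ is a nonzero multiple of $c_I$. By density in $L^1$, some polynomial $b$ has $\Pi_l\ne0$; for $l=0$ any $b$ will do. Replacing $b$ by $\lambda b$ multiplies each $\Pi_k=O(s^k)$ by $\lambda^k$. We can therefore fix $b$ so that $\langle dh,\phi_s^*V\rangle(0)$ is not flat.

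Put $\tilde h(t,\cdot)=h\circ\phi_t$ and, for $W\in\mathcal V$,
\[
\tilde W(t,\cdot)=\phi_t^*W,\qquad k_W(t,s)=\langle d_x\tilde h(t,0),\tilde W(s,0)\rangle .
\]
Then $k_V$ is not flat. On the other hand, $\tilde h(t,0)$ is flat, because its derivatives at $0$ are combinations of the $Y_Ih(0)$. If some $k_{f_i}$ is not flat, replace $V$ by that $f_i$. Thus either $V=f_i$, or $V=[f_i,f_j]$ with $k_{f_i}$ and $k_{f_j}$ flat.

\emph{Step 2: the leading term.} Let $k_0$ be the lowest nonzero homogeneous part of the Taylor series of $k_V$, and let $d$ be its degree. For every positive integer $A$,
\[
\int_0^ts^Ak_V(t,s)\,ds=c(A)\,t^{A+d+1}+O(t^{A+d+2}),\qquad c(A)=\int_0^1s^Ak_0(1,s)\,ds .
\]
Since $c$ is a nonzero rational function, we can fix $A>d+1$ with $c(A)\ne0$. Let $\sigma$ be the sign of $c(A)$.

If $\zeta'=\sum_iv_i(t)\tilde f_i(t,\zeta)$ and $\zeta(0)=0$, with $v$ bounded, then $\phi_t(\zeta(t))$ is horizontal. It suffices to choose $v$ so that
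\begin{equation}\label{eq:goal}
\tilde h(t,\zeta(t))=\sigma\int_0^ts^Ak_V(t,s)\,ds+O(t^{2A}),
\end{equation}
because the right side is positive for all small $t>0$. If $V=f_i$, take $v_i=\sigma t^A$ and the other components zero. Then $\zeta=\sigma\int_0^ts^A\tilde V(s,0)\,ds+O(t^{2A+2})$, and \eqref{eq:goal} follows.

\emph{Step 3: the case $V=[f_i,f_j]$.} Let $\alpha=t^A\cos\theta$ and $\beta=t^A\sin\theta$, where $\theta'=2\sigma t^{-A}$. Then $\alpha'$ and $\beta'$ are bounded, and $\frac12(\alpha\beta'-\alpha'\beta)=\sigma t^A$. Take $v_i=\alpha'$, $v_j=\beta'$ and the other components zero. Expand
\[
\tilde f_i=P_0(t)+P_1(t)\zeta+O(|\zeta|^2),\qquad \tilde f_j=Q_0(t)+Q_1(t)\zeta+O(|\zeta|^2).
\]
The function $\eta=\zeta-\alpha P_0-\beta Q_0$ satisfies
\[
\eta'=(\alpha'P_1+\beta'Q_1)(\alpha P_0+\beta Q_0+\eta)-\alpha P_0'-\beta Q_0'+O(|\zeta|^2).
\]
By Gronwall's inequality, $\eta$, $\eta'$ and $\zeta$ are $O(t^A)$. The mixed terms in this equation are
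\[
\alpha'\beta P_1Q_0+\alpha\beta'Q_1P_0=\tfrac12(\alpha\beta)'(P_1Q_0+Q_1P_0)+\sigma t^A\,\tilde V(t,0).
\]
One integration by parts shows that the terms containing $(\alpha^2)'$, $(\beta^2)'$, $(\alpha\beta)'$, $\alpha'\eta$ or $\beta'\eta$ have integrals $O(t^{2A})$. The same holds for $\alpha P_0'$ and $\beta Q_0'$, since $\alpha=\frac\sigma2t^{2A}(\sin\theta)'$ and $\beta=-\frac\sigma2t^{2A}(\cos\theta)'$. Hence
\[
\zeta=\alpha P_0+\beta Q_0+\sigma\int_0^ts^A\tilde V(s,0)\,ds+O(t^{2A}).
\]
Insert this into $\tilde h(t,\zeta)=\tilde h(t,0)+\langle d_x\tilde h(t,0),\zeta\rangle+O(t^{2A})$. The first two terms of $\zeta$ contribute $\alpha k_{f_i}(t,t)+\beta k_{f_j}(t,t)$, which is $O(t^{2A})$ by flatness. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:arc}]
Shrink $J$ so that one defining function $h$ serves along $\gamma(J)$. Consider all open subintervals $J_1\subseteq J$ and all pointwise independent smooth sections $Y_1,\dots,Y_r$ of $D$, defined near $\gamma(J_1)$, whose span contains $\gamma'$ almost everywhere on $J_1$. Make a choice with $r$ least. Since $\gamma'\ne0$ almost everywhere, $r\ge1$.

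If a smooth function $\varphi$ vanishes on $\gamma(J_1)$, then so does each $Y_j\varphi$. Indeed, suppose that $Y_1\varphi(\gamma(t))\ne0$. We have $\langle d\varphi,\gamma'\rangle=0$ almost everywhere. So near $t$ the velocity lies in the span of the $r-1$ fields $Y_j-(Y_j\varphi/Y_1\varphi)Y_1$, $j\ge2$, against the choice of $r$.

It follows that every $Y_Ih$ vanishes on $\gamma(J_1)$. By Lemma~\ref{lem:access}, for $t\in J_1$ the space
\[
\mathcal W_t=\operatorname{span}\{\ad_IV(\gamma(t)):\ V\in\mathcal V,\ I\text{ a word}\}\supseteq D^2_{\gamma(t)}
\]
is tangent to $\partial\Omega$. Take an open interval $J'\subseteq J_1$ on which $\dim\mathcal W_t$ is maximal and on which fixed fields $W_1,\dots,W_d$ of the form $\ad_IV$ give a basis. If $\gamma'=\sum_jb_jY_j$, then $\sum_iu_i[f_i,W_k]$ and $\sum_jb_j[Y_j,W_k]$ agree modulo $D$ along $\gamma$. Both therefore lie in $\mathcal W_t$. By \eqref{eq:transport}, the derivative of each vector $\Phi^{-1}W_k(\gamma)$ is a combination of these same vectors, with locally bounded coefficients. So their span $\Phi(t)^{-1}\mathcal W_t$ is constant on $J'$. It contains every $E_s$ and lies in every $H_t$, for $s,t\in J'$.
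\end{proof}

\section{Construction of the gaps}\label{sec:gaps}

\begin{theorem}\label{thm:gap}
Let $n-m\ge2$ and $j\in\{0,1,2\}$. Suppose that some smooth horizontal curve with nonvanishing velocity has Goh corank at least $j$. Then there is a domain $\Omega$, which is Lipschitz if $j=0$, $C^1$ if $j=1$ and $C^\infty$ if $j=2$, with these properties:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $d_\Ob<d_\Omega$ at some pair of points of $\Omega$;
\item $\Mo(\Ob)<\Mc(\Ob)=0$ for a problem on $\Omega$ with free endpoint, $g=0$ and smooth autonomous $L$.
\end{enumerate}
\end{theorem}

The following lemma is our only use of analyticity. Its proof is in the appendix.

\begin{lemma}\label{lem:analytic}
If the $f_i$ are real analytic and $\kappa\ge j\ge1$, then some smooth horizontal curve with nonvanishing velocity has Goh corank at least $j$.
\end{lemma}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
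If (D) fails, then $n-m\ge2$ and $\kappa\ge j$, where $j=0,1,2$ for the Lipschitz, $C^1$ and $C^\infty$ classes respectively. Apply Theorem~\ref{thm:gap} to an integral curve of $f_1$ if $j=0$, and to the curve of Lemma~\ref{lem:analytic} otherwise. Then (B) and (C) fail, and (A) fails by Lemma~\ref{lem:known}.
\end{proof}

We take from \cite{AKR2} the idea of a helical tube whose boundary contains its axis. The point of the proof is that Goh lifts give coordinates that change too slowly to turn with the tube.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
\emph{Step 1: coordinates.} We find local coordinates $(y,w)\in\R\times\R^{n-1}$, with $w=(z_1,z_2,w_3,\dots,w_{n-1})$, in which the curve is the axis $w=0$ and, for all $i$,
\begin{equation}\label{eq:slow}
f_iz_k=O(|w|)\quad\text{for }k=1,2,\qquad f_iz_k=O(|w|^2)\quad\text{for }1\le k\le j .
\end{equation}
Choose a local frame $Y_1,\dots,Y_m$ of $D$ such that the curve is an integral curve of $Y_1$. Choose coordinates $(y,w)$ in which $Y_1=\partial_y$ and the curve is $w=0$. A Goh lift $p$ annihilates $D$, so \eqref{eq:transport} gives $\frac d{dy}\langle p,W\rangle=\langle p,[Y_1,W]\rangle$ for every field $W$. Thus $p$ has constant components. After a linear change of $w$, the covectors $dw_k$ with $k\le j$ are Goh lifts.

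Fix $k\le j$. For $i\ge2$, write $Y_iw_k=l_i(y)\cdot w+O(|w|^2)$, and let $b_i(y)$ be the $w$-component of $Y_i(y,0)$. The vectors $b_2,\dots,b_m$ are independent, and the Goh condition says that $l_i\cdot b_{i'}=l_{i'}\cdot b_i$. Completing the $b_i$ to a basis, we obtain a smooth symmetric matrix $Q(y)$ with $Qb_i=l_i$ for $i\geq2$. Then $z_k=w_k-\frac12w^{\mathsf T}Q(y)w$ satisfies $Y_iz_k=O(|w|^2)$ for every $i$, including $i=1$.

For $j<k\le2$, put $z_k=p_k(y)\cdot w$, where the smooth covector $p_k(y)$ annihilates $D$ along the axis. Since $n-m\ge2$, we can arrange that $dz_1$ and $dz_2$ are independent. Completing $y,z_1,z_2$ by linear functions of $w$ gives \eqref{eq:slow}.

Write $z=(z_1,z_2)$. After shrinking the chart, there is $c_0>0$ such that every horizontal curve in it with $|u|=1$ satisfies
\begin{equation}\label{eq:speed}
|z'|\le c_0|w|,\qquad |z_k'|\le c_0|w|^2\quad\text{for }1\le k\le j .
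\end{equation}
Set $\Lambda=1/(4c_0)$ and $T=\Lambda/\max_U|u|$. Choose $a>0$ so small that the chart contains the axis for $-a\le y\le6a$, and that the segment $0\le y\le5a$ of the axis has length less than $r_0T$. Note that $r_0T\le\Lambda$.

\emph{Step 2: the domain.} For a small $\rho\in(0,1)$ and $0\le r<1$, define
\[
\psi(r)=\frac{r^2}\rho+\begin{cases}r/2,&j=0,\\ r/\log(1/r),&j=1,\\ 0,&j=2,\end{cases}\qquad\psi(0)=0 .
\]
The function $w\mapsto\psi(|w|)$ is convex. It is $C^1$ if $j=1$ and smooth if $j=2$. Let $\chi\ge0$ be a smooth convex function that vanishes on $[0,5a]$ and is at least $1$ outside $(-a,6a)$. Consider the open convex set
\[
B=\{(y,w):\ |w|<1,\ \psi(|w|)+\chi(y)<z_1\}.
\]
It lies in $\{-a<y<6a,\ |w|<\rho\}$, and it contains $[0,5a]\times\{b\}$ for every sufficiently small positive multiple $b$ of the first basis vector. Fix one such $b$. A convex function that takes negative values has no critical point on its zero level, so $B$ has the required regularity.

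Let $R_y$ be the rotation of the $z$-plane by the angle $2\pi y/a$, acting trivially on the other coordinates of $w$. Let $\beta\colon\R\to[0,1]$ be smooth, equal to $0$ on $[a,4a]$ and to $1$ at $0$ and $5a$. Put
\[
\Omega=\{(y,w):\ (y,R_y^{-1}w+\beta(y)b)\in B\}.
\]
For small $\rho$, the closure $\Ob$ lies in the chart. As the image of $B$ under a smooth diffeomorphism, $\Omega$ is a domain of the required class. It contains $(0,0)$ and $(5a,0)$, and $\Ob$ contains the segment between them. The part $a\le y\le4a$ of this segment lies in $\partial\Omega$. On $\Sigma=\Ob\cap\{a\le y\le4a\}$ we have $|w|\le\rho$ and
\begin{equation}\label{eq:tube}
\psi(|w|)\le e(y)\cdot z,\qquad e(y)=\big(\cos(2\pi y/a),\sin(2\pi y/a)\big).
\end{equation}

\emph{Step 3: rigidity.} We claim that a horizontal curve in $\Sigma$ of length at most $\Lambda$, along which $y$ changes by at least $a$, lies on the axis. Parametrize it by arclength and suppose that it does not. By \eqref{eq:tube}, $z\ne0$ at some time.

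If $j=0$ or $j=2$, then \eqref{eq:speed} and \eqref{eq:tube} give $|z'|\le2c_0|z|$. So $z$ never vanishes, and its argument changes by at most $2c_0\Lambda=1/2$. This is impossible, because $e(y)$ makes a full turn and $e(y)\cdot z>0$ throughout.

If $j=1$, then \eqref{eq:tube} and $|z|\le|w|$ give $|w|\le|z|\log(1/|z|)$. By \eqref{eq:speed}, the derivative of $\log\log(1/|z|)$ is bounded by $c_0$ wherever $z\ne0$. So again $z$ never vanishes. Choose times $s_\pm$ at which $e(y)=(\pm1,0)$, and put $\tau=|z(s_+)|\le\rho$. Since $\exp(-c_0\Lambda)>3/4$, along the whole curve we have $|z|\le\tau^{3/4}$, and hence $|w|\le\tau^{3/4}\log(1/\tau)$ if $\rho$ is small. By \eqref{eq:tube}, $z_1(s_+)\ge\tau/\log(1/\tau)$ and $z_1(s_-)\le0$. The second inequality in \eqref{eq:speed} now gives
\[
\frac{\tau}{\log(1/\tau)}\le z_1(s_+)-z_1(s_-)\le\frac14\,\tau^{3/2}\log^2(1/\tau).
\]
For small $\rho$ this fails for every $0<\tau\le\rho$. The claim follows.

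\emph{Step 4: the gaps.} A horizontal curve in $\Omega$ from $(0,0)$ to $(5a,0)$ crosses $\Sigma$ off the axis, so its length exceeds $\Lambda$. The axis joins these points in $\Ob$ with length less than $\Lambda$. This proves (a).

For (b), take $\mathbf x_0=(0,0)$, $X=\R^n$, $g=0$ and, near $\Ob$,
\[
L(x,u)=-\omega(y)\,|dw(f(x,u))|^2,
\]
where $\omega\ge0$ is smooth, supported in $[2a,3a]$, and positive at $5a/2$. Classical trajectories in $\Ob$ exist, because $\Mc(\Omega)=\My(\Omega)<\infty$, and they have length at most $\Lambda$. Let $t$ be a time at which such a trajectory has $y\in[2a,3a]$. Apply Step 3 from the last earlier time at which $y\in\{a,4a\}$. This gives $w(t)=0$. Consequently $w'=0$ at almost every such time, and the cost is zero. Thus $\Mc(\Ob)=0$.

A relaxed trajectory can follow the axis at speed $r_0$ and reach $(5a/2,0)$ before time $T$. It can then rest there, using a probability measure on $U$ with barycenter zero whose support spans $\R^m$. Since the system is bracket generating and $n>1$, we have $m\ge2$, so $dw$ does not vanish on $D$. The cost of resting is therefore negative, and $L\le0$ everywhere. Hence $\Mo(\Ob)=\My(\Ob)<0$.
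\end{proof}

\section{Conclusion and open questions}

For a sub-Riemannian system started in the interior, characteristic points alone do not cause a gap. On a smooth domain a gap requires a boundary arc with two independent Goh lifts, and for analytic systems the existence of any nonconstant curve with two such lifts leads to a gap on some smooth domain. Three questions are left open. We do not know at which regularity between $C^1$ and $C^\infty$ the criterion changes. We do not know whether analyticity is needed for necessity in the last two classes. Finally, our corrections retrace the trajectory, so systems with drift will need a different argument.

\appendix
\section{Smooth curves with Goh lifts}

\begin{proof}[Proof of Lemma~\ref{lem:analytic}]
We use the following fact \cite{BiM}. An analytic subset of a connected real analytic manifold is a countable union of connected analytic submanifolds, which have positive codimension if the subset is proper.

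Consider the manifold of tuples $(x,p_1,\dots,p_j)$ with $p_1,\dots,p_j$ independent covectors. Let $Z$ be the analytic subset on which every $p_k$ annihilates $D^2_x$. The analytic fields
\[
\hat f_i=(f_i,\,-p_1Df_i,\,\dots,\,-p_jDf_i)
\]
span a distribution $\hat D$ of rank $m$. Curves in $Z$ tangent to $\hat D$ are exactly the horizontal curves equipped with $j$ independent Goh lifts. By hypothesis there is a Lipschitz curve $\zeta$ of this kind with $\zeta'\ne0$ almost everywhere.

Among the connected analytic submanifolds $N\subseteq Z$ for which $\zeta^{-1}(N)$ has positive measure, choose one of least dimension. At almost every point of $\zeta^{-1}(N)$, the velocity $\zeta'$ is tangent to $N$. So $\zeta$ spends a set of times of positive measure in
\[
N'=\{\xi\in N:\ \hat D_\xi\cap T_\xi N\ne0\}.
\]
This set is locally defined by the vanishing of minors, so it is an analytic subset of $N$. By minimality, $N'=N$. On the open subset of $N$ where $\dim(\hat D\cap TN)$ is least, this intersection is a smooth bundle of positive rank. An integral curve of a nonvanishing local section projects to the required curve.
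\end{proof}

\end{document}
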